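# A Spectral Barrier to Penalty Tuning in the Scheduled-Asynchronous Algorithm for Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheduled-asynchronous algorithm of Chang, Cortés and Martínez solves a convexified optimal power flow (OPF) problem using one penalty parameter per line. Its authors found in simulation that penalties proportional to the line admittances work well, and left the optimal selection open. This paper bounds what any fixed selection can achieve. We consider networks with lossy series lines, fixed demands, inactive operating limits, and generators with a common voltage and linear cost. We count the iterations needed, in the worst case, to halve the error near a strictly complementary fixed point.

Let γ be the smallest eigenvalue of the normalized admittance Laplacian grounded at the generators. Every choice of line penalties and acyclic orientation needs Ω(1/γ) iterations. This holds on every sufficiently lightly loaded network with bounded reactance-to-resistance ratios. It also holds on single-source radial networks with nonnegative reactances, at every strictly feasible nonnegative demand that keeps the voltages bounded below. In the lightly loaded case, for orientations of bounded depth, suitably scaled admittance-proportional penalties attain the bound. In the same setting, the best penalty matrices of condition number at most κ ≤ 1/γ need Θ(1/(γ√κ)) iterations.

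## I. Introduction

Distributed solvers for the optimal power flow (OPF) problem let neighboring buses keep copies of shared variables and penalize their disagreement. The number of iterations depends strongly on the penalties. The scheduled-asynchronous algorithm [1] has one penalty per line, and [1, Remark IV.5] reports large gains from making it proportional to the magnitude of the line admittance. It is natural to ask whether a better selection, perhaps computed with full knowledge of the network, could gain much more. This paper identifies a barrier that applies to all selections. It also shows that, at light load, the rule in [1] reaches the barrier and a second weight per line overcomes it.

*Literature review:* The algorithm in [1] is a sequential form of the alternating direction method of multipliers (ADMM), close to the consensus scheme in [2]. The work [1] proves convergence and lists optimal parameter selection as future work.

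For OPF, penalties have mostly been chosen by experiment. The work [3] tunes separate penalties for power and voltage variables, [4] adapts them constraint by constraint, and [5] learns them. For a different ADMM, the simulations in [6] show the iteration count on a path growing from 43 at 5 buses to 3070 at 50 buses.

For consensus problems, optimized edge weights are studied in [7], [8]. The work [9] proves that tuned ADMM gives a square-root speedup over gradient descent on a Laplacian quadratic. These results do not cover the power balance and cone constraints of OPF. Local rates of ADMM can be obtained by linearizing on the active constraints [10], as we do here. We know of no earlier lower bound for OPF that covers all heterogeneous penalties.

*Statement of contributions:* All results concern the network model of Assumption 1 and the local halving time defined in Section III-B.

Our first contribution is a lower bound of order $1/(\gamma\sqrt\kappa)$. It holds for every acyclic orientation and all penalty matrices of condition number at most $\kappa$. The algorithm of [1] is the case $\kappa=1$, with no restriction on how penalties vary between lines. We prove the bound for single-source radial networks with nonnegative reactances and demands (Theorem IV.2), and for arbitrary topologies at light load (Theorem IV.4). The constants depend on the lowest voltage and on the reactance-to-resistance ratios, respectively.

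Our second contribution is a matching upper bound at light load (Theorem V.1). Its constant depends only on those ratios and on the depth of the orientation. In this regime the rule of [1] is thus optimal up to a constant factor on each individual network, whatever its size and the spread of its admittances. Penalizing voltage and power-flow mismatches separately reduces the count from order $1/\gamma$ to order $1/\sqrt\gamma$. On a uniform feeder with $N$ loads, this is a reduction from $N^2$ to $N$.

*Organization:* Section II collects preliminaries, and Section III formulates the problem. Section IV proves the lower bounds, and Section V gives penalties that attain them. Section VI presents examples, and Section VII concludes. Two auxiliary proofs appear in the Appendix.

## II. Preliminaries

### A. Notation

We write $\mathrm j$ for the imaginary unit, $\bar a$ for the complex conjugate, $|\cdot|$ for the Euclidean norm, and $\mathrm{Id}$ for the identity. For $M\succ0$, let $\|x\|_M^2=x^*Mx$. When convenient, we identify $\mathbb C$ with $\mathbb R^2$.

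### B. Graph Theory

Let $(\mathcal N,\mathcal E)$ be a connected simple graph whose nodes are partitioned into nonempty sets $\mathcal N_G$ and $\mathcal N_L$. Given an acyclic orientation, $e=(i,k)$ is the edge with tail $i$ and head $k$. The *depth* $H$ of the orientation is the length of its longest directed path.

A function on $\mathcal N$ is *grounded* if it vanishes on $\mathcal N_G$. For positive edge weights $g_e$ with degrees $d_i=\sum_{e\ni i}g_e$, define

$$
\gamma(g)=\min_{\phi\ne0\text{ grounded}}\frac{\sum_{e=\{i,k\}}g_e(\phi_i-\phi_k)^2}{\sum_i d_i\phi_i^2}\in(0,1].\tag{1}
$$

Let $L$ and $D$ be the Laplacian and degree matrices restricted to $\mathcal N_L$. By the Perron–Frobenius theorem, some minimizer $\phi$ is positive on one component of the subgraph induced by $\mathcal N_L$ and zero elsewhere. It satisfies $L\phi=\gamma(g)D\phi$, and we call it a *Perron vector*.

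On a tree with $\mathcal N_G=\{0\}$, the entry $(L^{-1})_{ik}$ is the sum of $1/g_e$ over the edges common to the paths from $0$ to $i$ and to $k$.

### C. Sensitivity of Nonlinear Programs

We use the following theorem of Fiacco [11]. Consider a nonlinear program whose data are smooth in the variables and in a parameter. Suppose that, at a Karush–Kuhn–Tucker (KKT) point:

1. the gradients of the active constraints are linearly independent;
2. the active inequalities have positive multipliers;
3. the Hessian of the Lagrangian is positive definite on the tangent space of the active constraints.

Then the point is a strict local minimizer. It and its multipliers extend to $C^1$ functions of the parameter, with the same active set and the same three properties. Their derivatives solve the linearized KKT equations.

## III. Problem Formulation

This section recalls the problem and algorithm of [1] and defines our measure of speed.

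### A. The Convexified Problem and the Algorithm

**Assumption 1** ***(Network model).*** Each line has impedance $z_e$ with $r_e=\operatorname{Re}z_e>0$, and there are no shunts. Each generator $i\in\mathcal N_G$ has voltage magnitude $1$ and costs $c>0$ per unit of active power. Each load $i\in\mathcal N_L$ has a fixed demand $S_{D_i}=P_{D_i}+\mathrm jQ_{D_i}$. The limits on generator outputs, load voltages and voltage differences hold strictly at the optimizer.

These limits do not affect the algorithm near its fixed points, so we omit them. Let $y_e=1/z_e$, and set

$$
\gamma=\gamma(|y|),\qquad \beta=\min_e r_e/|z_e|.
$$

The variables of a line $e=(i,k)$ form a Hermitian $2\times2$ matrix with diagonal $w_i,w_k$ and off-diagonal entries $W_{ik}=\overline{W_{ki}}$. As in [1], we represent it by

$$
x=(w_i,\ w_k,\ 2\operatorname{Re}W_{ik},\ 2\operatorname{Im}W_{ik})\in\mathbb R^4,
$$

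and write $\det x=w_iw_k-|W_{ik}|^2$. The power entering the line at either endpoint $i$ is $S_{ie}=\bar y_e(w_i-W_{ik})$.

Bus $i$ keeps a copy $x_{ie}$ for each incident line. Let $x_i=(x_{ie})_{e\ni i}$ and $S_i=\sum_{e\ni i}S_{ie}$. The local feasible set $\mathcal W_i$ requires that:

- the copies are positive semidefinite and have a common $w_i$;
- $w_i=1$ if $i$ is a generator;
- $S_i=-S_{D_i}$ if $i$ is a load.

The cost is $C_i=c\operatorname{Re}S_i$ at generators and $C_i=0$ at loads. The problem is

$$
\min_{x_i\in\mathcal W_i}\ \sum_iC_i(x_i)\quad\text{subject to}\quad x_{ie}=x_{ke}\ \text{ for all }e=(i,k).\tag{2}
$$

This is problem (P2) of [1]. The local matrices there have further entries, indexed by pairs $k\ne l$ of neighbors of $i$, which occur only in the semidefinite constraint. For $w_i>0$, the values $W_{ki}W_{il}/w_i$ always satisfy that constraint. Identifying the copies in (2) gives the *merged problem*, which is the conic relaxation of [12].

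Fix an acyclic orientation and a matrix $M_e\succ0$ for each line. The state is $u=(x_e,p_e)_{e\in\mathcal E}$, where $x_e$ is the copy held by the head and $p_e$ is a multiplier. In one iteration, the buses update in an order compatible with the orientation. Bus $i$ computes the minimizer $x_i^+$ over $\mathcal W_i$ of

$$
C_i(x_i)+\sum_{e=(i,k)}\Big(p_e^\top x_{ie}+\tfrac12\|x_{ie}-x_e\|_{M_e}^2\Big)+\sum_{e=(k,i)}\Big(-p_e^\top x_{ie}+\tfrac12\|x_{ke}^+-x_{ie}\|_{M_e}^2\Big).
$$

For $e=(i,k)$, the new state is $x_e^+=x_{ke}^+$ and $p_e^+=p_e+M_e(x_{ie}^+-x_{ke}^+)$. We write $u^+=F(u)$ and $\Delta u=u^+-u$.

The algorithm of [1] has *scalar penalties* $M_e=\rho_e\mathrm{Id}$. In general, $\kappa$ denotes an upper bound on the condition number of each $M_e$.

The optimality condition of bus $i$ says that $q_i$ is a subgradient at $x_i^+$ of $C_i$ restricted to $\mathcal W_i$, where for $e=(i,k)$

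$$
\begin{aligned}
x_{ie}^+&=x_e^++M_e^{-1}\Delta p_e,&\qquad q_{ie}&=-(p_e^++M_e\Delta x_e),\\
x_{ke}^+&=x_e^+,&q_{ke}&=p_e^+.
\end{aligned}\tag{3}
$$

We measure errors in the norm given by the LaSalle function of [1],

$$
\|u\|^2=\sum_e\big(\|x_e\|_{M_e}^2+\|p_e\|_{M_e^{-1}}^2\big).\tag{4}
$$

### B. The Local Halving Time

Near a point with all $w_i>0$, the semidefinite constraints read $\det x_e\ge0$. Call an optimizer of the merged problem *regular* if:

- all $w_i$ are positive;
- each constraint $\det x_e\ge0$ is active, with a multiplier $\alpha_e>0$;
- the constraint gradients are linearly independent.

Fix a regular optimizer, and let $w_i,W_{ik},S_{ie}$ denote values there. The tangent space $T_e\subset\mathbb R^4$ of $\{\det=0\}$ has real coordinates $(\nu_i,\nu_k,\vartheta)$, given by

$$
\delta w_i=2w_i\nu_i,\qquad \delta w_k=2w_k\nu_k,\qquad \delta W_{ik}=W_{ik}(\nu_i+\nu_k+\mathrm j\vartheta).
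$$

Put $f_{ie}=-f_{ke}=\nu_i-\nu_k-\mathrm j\vartheta$. Substitution gives

$$
\delta S_{ie}=2\nu_iS_{ie}+\bar y_eW_{ik}f_{ie},\qquad -\det\delta x=w_iw_k|f_{ie}|^2.\tag{5}
$$

Let $\hat U_i\subset\prod_{e\ni i}T_e$ consist of the tuples with a common $\nu_i$, equal to zero if $i$ is a generator. Let $U_i=\hat U_i$ at generators and $U_i=\{x_i\in\hat U_i:\delta S_i=0\}$ at loads.

Both endpoints impose the constraint $\det\ge0$, so they can share its multiplier in any proportion. A *split* $t$ consists of numbers $t_{ie}\ge0$ with $t_{ie}+t_{ke}=1$ on each line. Given a split, define on $U_i$ the quadratic form

$$
h_i(x_i)=\sum_{e=\{i,k\}}t_{ie}\alpha_ew_iw_k|f_{ie}|^2.
$$

Let $A$ be the linear map on $\prod_e(T_e\times T_e)$ given by one iteration of the algorithm with costs $h_i$ and feasible sets $U_i$. For this map, $M_e$ in (3) and (4) denotes the compression of the penalty matrix to $T_e$.

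**Lemma III.1** ***(Linearization).*** *A regular optimizer is unique, and the fixed points of $F$ form a set $\mathcal Z=\{u(t)\}$ indexed by the splits. If all $t_{ie}>0$, then for every $n\ge1$,*

$$
\limsup_{u\to u(t),\ u\notin\mathcal Z}\frac{\operatorname{dist}(F^n(u),\mathcal Z)}{\operatorname{dist}(u,\mathcal Z)}=\|A^n\|.
$$

The proof is in the Appendix. From now on, fix any split with all $t_{ie}>0$, that is, any strictly complementary fixed point. The *halving time* is

$$
n_{1/2}=\inf\{n\ge1:\|A^n\|\le1/2\}.
$$

Our goal is to determine how small the penalties can make it.

Let $\mathcal R_i$ be the linear space of pairs $(x_i,q_i)\in U_i\times\prod_{e\ni i}T_e$ such that $q_i$ agrees on $U_i$ with the derivative of $h_i$ at $x_i$. Such pairs satisfy $q_i^\top x_i=2h_i(x_i)\ge0$. If $u^+=Au$, the pairs (3) belong to $\mathcal R_i$.

In *scaled coordinates*, we multiply primal vectors by $M_e^{1/2}$ and dual vectors by $M_e^{-1/2}$. This replaces each $M_e$ by the identity. Summing $q_i^\top x_i^+$ over the buses and using (3) then gives

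$$
\|u\|^2-\|Au\|^2=|\Delta x+\Delta p|^2+4\sum_ih_i(x_i^+).\tag{6}
$$

This is the equality form of the monotonicity estimate in [1]. In particular, $\|A\|\le1$.

## IV. A Lower Bound for All Penalties

We first give a criterion for slow convergence that does not involve the penalties. We then verify it for radial and for meshed networks.

### A. Rationale for the Lower Bound

The algorithm moves only as fast as neighbors disagree. If their disagreement on every line is small relative to the error on that same line, no reweighting of the lines can help.

Call a nonzero family $(\tilde x_i,\tilde q_i)\in\mathcal R_i$, $i\in\mathcal N$, an *$\varepsilon$-solution* if every line $e=\{i,k\}$ satisfies

$$
|\tilde x_{ie}-\tilde x_{ke}|\le\varepsilon\max\{|\tilde x_{ie}|,|\tilde x_{ke}|\},\qquad
|\tilde q_{ie}+\tilde q_{ke}|\le\varepsilon\max\{|\tilde q_{ie}|,|\tilde q_{ke}|\}.\tag{7}
$$

**Lemma IV.1** ***(Approximate solutions move slowly).*** *Given $(\tilde x_i,\tilde q_i)\in\mathcal R_i$, define $u$ and $m$ on each line $e=(i,k)$ by*

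$$
u_e=(\tilde x_{ke},\tilde q_{ke}),\qquad m_e=(\tilde x_{ie}-\tilde x_{ke},\ \tilde q_{ie}+\tilde q_{ke}).
$$

*Then $\|A^nu-u\|\le n\|m\|$. If an $\varepsilon$-solution exists, then $n_{1/2}\ge1/(3\varepsilon\sqrt\kappa)$.*

*Proof.* Use scaled coordinates, and write $Au-u=(a,b)$ and $m=(m_x,m_q)$. Subtract the given family from the pairs (3). The difference is $(a,b)$ at the heads and $(a+b-m_x,\,-a-b-m_q)$ at the tails. It belongs to $\prod_i\mathcal R_i$, so

$$
\begin{aligned}
0&\le2a^\top b-2(a+b-m_x)^\top(a+b+m_q)\\
&=\|m\|^2-\|Au-u\|^2-|a+b-m_x+m_q|^2.
\end{aligned}
$$

Thus $\|Au-u\|\le\|m\|$. The first claim follows from $\|A\|\le1$.

The second claim is trivial if $\varepsilon>1/3$. Otherwise, (7) implies that $u\ne0$ and that each mismatch is at most $\varepsilon/(1-\varepsilon)\le3\varepsilon/2$ times the corresponding vector at the head. Hence $\|m\|\le\frac32\varepsilon\sqrt\kappa\,\|u\|$. Finally, $\|A^nu\|\le\|u\|/2$ requires $n\|m\|\ge\|u\|/2$. ∎

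The dependence of the norm (4) on the penalties is harmless here. For scalar penalties and $1\le n<1/(3\varepsilon)$, the proof gives $\|A^nu-u\|<\|u\|/2$. So on some line, the primal or the dual error retains more than half of its initial Euclidean size. The initial error $u$ does not depend on the penalties.

### B. Radial Networks

On a tree, an error in the multipliers alone gives an approximate solution. Below, Slater's condition means that the merged problem has a feasible point whose line matrices are all positive definite.

**Theorem IV.2** ***(Lower bound for radial networks).*** *Under Assumption 1, let the network be a tree with one generator, and let all $\operatorname{Im}z_e$, $P_{D_i}$ and $Q_{D_i}$ be nonnegative. Suppose that Slater's condition holds and that an optimizer has $V_{\min}=\min_i\sqrt{w_i}>0$. Then this optimizer is regular. For every acyclic orientation and all penalty matrices of condition number at most $\kappa$,*

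$$
n_{1/2}\ge\frac{V_{\min}^3}{12\,\gamma\sqrt\kappa}.
$$

*Proof.* *Branch flow coordinates.* We use the variables of [13]. For a line from a parent $i$ to a child $k$, put $\ell_e=|y_e|^2(w_i+w_k-2\operatorname{Re}W_{ik})$. Then

$$
\begin{gathered}
S_{ie}=-S_{ke}+z_e\ell_e,\qquad w_i-w_k=-2\operatorname{Re}(\bar z_eS_{ke})+|z_e|^2\ell_e,\\
\det x_e=|z_e|^2\big(w_i\ell_e-|S_{ie}|^2\big).
\end{gathered}
$$

Here $-S_{ke}$ is the sum of the demands at or below $k$ and of the terms $z_{e'}\ell_{e'}$ over the lines below $k$. Treating the demands as variables, $(\ell,P_D,Q_D)$ is therefore a system of affine coordinates for the merged problem.

The real and imaginary parts of $S_{ie}$ are nonnegative linear combinations of these coordinates. Moreover,

$$
w=\mathbf 1-2RP_D-2XQ_D-G\ell,\tag{8}
$$

where $G\ge0$ entrywise. The entries $R_{ik}$ and $X_{ik}$ are the total resistance and reactance shared by the paths from the root to $i$ and to $k$. Thus $w\le\mathbf 1$ at the optimizer. Also $R+X\ge L^{-1}$ entrywise, where $L$ has weights $|y_e|$.

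*Regularity.* On the set $w>0$, the problem is to minimize $c\,r^\top\ell$ subject to $\ell\ge\Phi(\ell,P_D,Q_D)$, where $\Phi_e=|S_{ie}|^2/w_i$. Each $\Phi_e$ is convex, and its partial derivatives at the optimizer are nonnegative.

Slater's condition gives multipliers $a\ge0$ with $a=cr+(\partial_\ell\Phi)^\top a$. Hence $a>0$, and all constraints are active. Since $(\partial_\ell\Phi)^\top a<a$ entrywise, $\partial_\ell\Phi$ has spectral radius less than one. Therefore $\mathrm{Id}-\partial_\ell\Phi$ has a nonnegative inverse, and the optimizer is regular.

*Voltage sensitivities.* Call an element of $\prod_i\hat U_i$ *consistent* if its two copies agree on every line. A consistent vector is tangent to $\ell=\Phi$, so it is determined by its demand variations $-\delta S_i$. Its variation $\delta\ell$ depends on them with nonnegative coefficients.

Let $\phi$ be a Perron vector for the weights $|y_e|$. There are $\mu_i\in\mathbb R^2$, with $\mu_i=0$ at the root, such that all consistent vectors satisfy

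$$
\sum_i\big(d_i\phi_i\nu_i-\mu_i^\top\delta S_i\big)=0.\tag{9}
$$

By (8), $\nu_k=\delta w_k/(2w_k)$ and $w_k\le1$, the entries of $\mu_i$ at a load are at least $(RD\phi)_i$ and $(XD\phi)_i$. Consequently,

$$
\sqrt2\,|\mu_i|\ge(L^{-1}D\phi)_i=\phi_i/\gamma.\tag{10}
$$

*The approximate solution.* The left side of (9) is a linear functional on $\prod_i\hat U_i$ that vanishes on consistent vectors. It can therefore be written as $\sum_i\sum_{e\ni i}p_{ie}^\top x_{ie}$ with $p_{ie}=-p_{ke}\in T_e$.

Let $n_{ie}\in T_e$ represent the functional $\nu_i$, so that $|n_{ie}|\le1/(2w_i)$. Set

$$
\tilde x_{ie}=0,\qquad \tilde q_{ie}=p_{ie}-|y_e|\phi_in_{ie}.
$$

On $\hat U_i$ we have $\tilde q_i^\top x_i=-\mu_i^\top\delta S_i$. This vanishes on $U_i$, so $(0,\tilde q_i)\in\mathcal R_i$.

Label the endpoints of a line $e$ so that $\phi_i\ge\phi_k$. Then

$$
|\tilde q_{ie}+\tilde q_{ke}|\le|y_e|\phi_i/V_{\min}^2.
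$$

Now take $x_i\in\hat U_i$ supported on $e$, with $\nu_i=0$ and $|f_{ie}|=1$. It satisfies $|x_{ie}|^2\le4w_k^2+4w_iw_k\le8w_k$. By (5), a suitable phase of $f_{ie}$ gives $|\tilde q_{ie}^\top x_{ie}|=|y_e|\sqrt{w_iw_k}\,|\mu_i|$. With (10), this yields

$$
|\tilde q_{ie}|\ge|y_e|V_{\min}\phi_i/(4\gamma).
$$

The family is thus a $(4\gamma/V_{\min}^3)$-solution, and Lemma IV.1 applies. ∎

### C. Meshed Networks

We say that a statement holds *at light load* if it holds whenever $|S_D|$ is below some positive threshold. The threshold may depend on the network, on $c$ and on the split. It does not depend on the penalties or the orientation, and we do not quantify it.

Dividing the costs, multipliers and penalties by $c$ does not change $n_{1/2}$. We therefore take $c=1$ in the remaining calculations.

At zero demand, the optimizer is the flat profile $w_i=W_{ik}=1$, as shown below. We use the following coordinates there. Let $\zeta_e=z_e/|z_e|$, whose real part is $\zeta_{e1}\ge\beta$. Describe $x_{ie}\in T_e$ by

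$$
s_{ie}=(\nu_i+\nu_k)/2\in\mathbb R,\qquad I_{ie}=\zeta_ef_{ie}\in\mathbb C\cong\mathbb R^2.
$$

Then $\delta S_{ie}=|y_e|I_{ie}$, and

$$
|x_{ie}|^2=24s_{ie}^2+2(\operatorname{Re}f_{ie})^2+4(\operatorname{Im}f_{ie})^2.\tag{11}
$$

Describe $q_{ie}$ by $\eta_{ie}\in\mathbb R$ and $\psi_{ie}\in\mathbb R^2$, through

$$
q_{ie}^\top x'_{ie}=-|y_e|\big(\eta_{ie}s'_{ie}+\psi_{ie}^\top I'_{ie}\big).
$$

We group these into a *potential* $\mathsf P_{ie}=(s_{ie},\psi_{ie})$ and a *flow* $\mathsf J_{ie}=(\eta_{ie},I_{ie})$. The mismatches in (7) correspond to $\mathsf P_{ie}-\mathsf P_{ke}$ and $\mathsf J_{ie}+\mathsf J_{ke}$.

**Lemma IV.3** ***(The flat profile).*** *At light load the optimizer is regular, and $\mathcal R_i$ and $\|A^n\|$ depend continuously on the demand and the penalties. At zero demand, $(x_i,q_i)\in\mathcal R_i$ if and only if there is $\Pi_i\in\mathbb R^3$ such that, for all $e\ni i$,*

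$$
\mathsf P_{ie}+Z_{ie}\mathsf J_{ie}=\Pi_i,\qquad
Z_{ie}=\begin{bmatrix}0&\zeta_e^\top/2\\-\zeta_e/2&2t_{ie}\zeta_{e1}\mathrm{Id}\end{bmatrix},\tag{12}
$$

*with $\Pi_i=0$ if $i$ is a generator and $\sum_{e\ni i}|y_e|\mathsf J_{ie}=0$ if $i$ is a load.*

*Proof.* Adding the active power balances to the cost gives

$$
\sum_e\operatorname{Re}y_e\,(w_i+w_k-2\operatorname{Re}W_{ik}).
$$

At the flat profile, its gradient is $\sum_e\operatorname{Re}y_e\,\nabla\det x_e$. The flat profile is thus a KKT point, with $\alpha_e=\operatorname{Re}y_e=|y_e|\zeta_{e1}>0$.

The determinant gradients are independent, because each involves its own variable $\operatorname{Re}W_{ik}$. For a complex grounded function $\xi$, the tangent vector with $\nu=\operatorname{Re}\xi$ and $f_{ie}=\xi_i-\xi_k$ has $\delta S_i=\sum_{e=\{i,k\}}\bar y_e(\xi_i-\xi_k)$. This grounded Laplacian has positive definite Hermitian part, so it is invertible. Hence all the constraint gradients are independent.

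By (5) and connectivity, the Hessian condition of Section II-C holds. Regularity therefore persists at light load, and the optimizer and its multipliers vary continuously. The spaces $U_i$ have constant dimension, which gives the continuity claims.

At zero demand, $s_{ie}=\nu_i-\frac12\zeta_e^\top I_{ie}$. The condition on $q_i$ is that, for all $x_i'\in U_i$,

$$
\sum_{e\ni i}|y_e|\Big(\eta_{ie}\nu_i'+\big(\psi_{ie}-\tfrac12\zeta_e\eta_{ie}+2t_{ie}\zeta_{e1}I_{ie}\big)^\top I_{ie}'\Big)=0.
$$

The only restriction on $x_i'$ is $\nu_i'=0$ at a generator and $\sum_e|y_e|I_{ie}'=0$ at a load. This gives the stated description. ∎

**Theorem IV.4** ***(Lower bound for arbitrary topologies).*** *Under Assumption 1 and at light load, every acyclic orientation and all penalty matrices of condition number at most $\kappa$ satisfy*

$$
n_{1/2}\ge\frac{\beta^2}{6\,\gamma\sqrt\kappa}.
$$

*Proof.* The claim is trivial if $\gamma\ge\beta$, so assume $\gamma<\beta$. Let $\phi$ be a Perron vector for the weights $1/r_e$, and put $\lambda=1-\gamma(1/r)$. Since $|y_e|\le1/r_e\le|y_e|/\beta$, (1) gives $0<1-\lambda\le\gamma/\beta<1$.

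Consider zero demand first. We let each bus overestimate its neighbors' voltage errors by the factor $1/\lambda$. Specifically, set

$$
\Pi_i=(\phi_i,2\phi_i,0),\qquad
\mathsf J_{ie}=\Big(0,\ \frac{\phi_i-\phi_k/\lambda}{\zeta_{e1}},\ 0\Big).
$$

Because $|y_e|/\zeta_{e1}=1/r_e$, the balance condition at loads is the eigenvector equation for $\phi$. Equation (12) holds with

$$
s_{ie}=\tfrac12(\phi_i+\phi_k/\lambda),\qquad
\psi_{ie}=\big(2t_{ke}\phi_i+2t_{ie}\phi_k/\lambda,\ 0\big).
$$

The family vanishes on lines that do not meet the support of $\phi$. Take any other line. The first entries of $\psi_{ie}$ and $\psi_{ke}$ are positive, and their ratio lies in $[\lambda,1/\lambda]$. Since $\eta=0$, the relative dual mismatch is at most $1-\lambda$.

With $\hat s=\max\{s_{ie},s_{ke}\}>0$, we likewise have

$$
|s_{ie}-s_{ke}|\le(1-\lambda)\hat s,\qquad
|I_{ie}+I_{ke}|=\frac{(1-\lambda)(\phi_i+\phi_k)}{\lambda\zeta_{e1}}\le\frac{4(1-\lambda)\hat s}{\beta}.
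$$

By (11), the relative primal mismatch is at most $\sqrt{88/24}\,(1-\lambda)/\beta$. So on these lines both inequalities in (7) hold strictly with $\varepsilon=2\gamma/\beta^2$.

Now perturb the demand. The spaces $\mathcal R_i$ vary continuously, and at a generator $\mathcal R_i$ is a product over the incident lines. We can therefore perturb the family on the lines meeting the support of $\phi$ and keep it zero on the others. The strict inequalities persist at light load. They involve neither the penalties nor the orientation, so Lemma IV.1 completes the proof. ∎

## V. Penalty Design

We next show that Theorem IV.4 has the right order. Besides the rule of [1], we consider a penalty that weighs voltage and power-flow mismatches separately, in the spirit of the empirical tuning in [3]. For $0<\theta\le1$, define

$$
\|x\|_{M_e^\theta}^2=c|y_e|\Big(\frac{\theta}{16}(w_i+w_k)^2+\frac{|w_i-W_{ik}|^2+|w_k-W_{ki}|^2}{2\theta}\Big).\tag{13}
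$$

This form is positive definite. Using it changes neither the messages nor the local feasible sets.

**Theorem V.1** ***(Penalties that attain the bound).*** *Let Assumption 1 hold, and let the orientation have depth at most $H$. There is a constant $K$, depending only on $\beta$ and $H$, such that at light load:*

*(a) the scalar penalties $\rho_e=c|y_e|$ give $n_{1/2}\le K/\gamma$;*

*(b) for $\sqrt\gamma\le\theta\le1$, the penalties (13) give $n_{1/2}\le K\theta/\gamma$.*

*Proof.* Put $\theta=1$ in case (a). The constants implicit in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $\beta$ and $H$. We show that, at zero demand, every complex unit vector $u$ and every $\omega\in\mathbb C$ with $|\omega|=1$ satisfy

$$
\varepsilon:=\|Au-\omega u\|\gtrsim\gamma/\theta.\tag{14}
$$

Here all real coordinates are complexified, so potentials and flows lie in $\mathbb C^3$. Since $\gamma/\theta\le\theta$, we may assume $\varepsilon\le\delta_0\theta$ for a sufficiently small constant $\delta_0=\delta_0(\beta,H)$.

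Put $u^+=Au$ and $\sigma=1-\bar\omega$. Then

$$
\|\Delta u-\sigma u^+\|=\varepsilon,\qquad \operatorname{Re}\sigma=|\sigma|^2/2,\qquad \|u\|^2-\|u^+\|^2\le2\varepsilon.\tag{15}
$$

*The step is small.* In scaled coordinates, let $a_e=p_e-x_e$ and $b_e=p_e+x_e$. Each bus satisfies $|q_i-x_i^+|\le|q_i+x_i^+|$. By (3), $q_{ie}+x_{ie}^+=-a_e$ when $i$ is the tail of $e$. Therefore

$$
\sum_{e\text{ into }i}|a_e^+|^2\le\sum_{e\text{ out of }i}|a_e|^2+\sum_{e\text{ into }i}|b_e^+|^2.
$$

Multiply this by the length of the longest directed path ending at $i$, and sum over $i$. That length is at most $H$ and increases by at least one along each edge. Since $\sum_e\big||a_e^+|^2-|a_e|^2\big|\le4\varepsilon$, we obtain

$$
|a^+|^2\le H|b^+|^2+4H\varepsilon.
$$

As $|a^+|^2+|b^+|^2=2\|u^+\|^2$, it follows that $|b^+|\gtrsim1$. By (6) and (15), $|\Delta b|^2\le2\varepsilon$ and $\Delta b=\sigma b^++O(\varepsilon)$. Hence

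$$
|\sigma|\lesssim\sqrt\varepsilon,\qquad \|\Delta u\|\lesssim\sqrt\varepsilon.\tag{16}
$$

*Potentials and flows.* On $T_e$, both penalties have the form $|y_e|(B_0s^2+I^\top B_eI)$. In case (a), (11) shows that $B_0=24$ and that $B_e$ has eigenvalues $2$ and $4$. In case (b), $B_0=\theta$ and $B_e=\theta^{-1}\mathrm{Id}$. Thus $Y_e=\operatorname{diag}(B_0,B_e^{-1})$ has its eigenvalues in $[\theta/4,24\theta]$, and $Y_e=\theta\,\mathrm{Id}$ in case (b).

Describe a state on $e=(i,k)$ by the potential and the negative of the flow of the pair $(x_e,p_e)$, viewed at the head. Write $(\mathsf P,\mathsf J)$ for these coordinates of $u^+$. Then (3) becomes

$$
\begin{aligned}
\mathsf P_{ie}&=\mathsf P_e+Y_e^{-1}\Delta\mathsf J_e,&\qquad \mathsf J_{ie}&=\mathsf J_e+Y_e\Delta\mathsf P_e,\\
\mathsf P_{ke}&=\mathsf P_e,&\mathsf J_{ke}&=-\mathsf J_e.
\end{aligned}\tag{17}
$$

For functions on the lines, let $\langle v,v'\rangle=\sum_e|y_e|v_e^*v'_e$, with norm $\|\cdot\|_y$. Then

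$$
\|u^+\|^2=\langle\mathsf P,Y\mathsf P\rangle+\langle\mathsf J,Y^{-1}\mathsf J\rangle.
$$

In particular, $\|\mathsf P\|_y\lesssim\theta^{-1/2}$ and $\|\mathsf J\|_y\lesssim\theta^{1/2}$. From (16),

$$
\|Y\Delta\mathsf P\|_y\lesssim\sqrt{\theta\varepsilon},\qquad
\|Y^{-1}\Delta\mathsf J\|_y\lesssim\sqrt{\varepsilon/\theta}.\tag{18}
$$

Write $\mathsf J=(\eta,I)$. The last term in (6) gives

$$
\sum_{e=(i,k)}|y_e|\big(t_{ie}|I_{ie}|^2+t_{ke}|I_e|^2\big)\lesssim\varepsilon.
$$

By (17), (18) and $t_{ie}+t_{ke}=1$, this implies

$$
\|I\|_y\lesssim\sqrt\varepsilon.\tag{19}
$$

*A balance identity.* Let $\Pi$ be the grounded function in (12). For $e=(i,k)$, put $\hat\Pi_e=\Pi_i$, $(\nabla\Pi)_e=\Pi_i-\Pi_k$ and $Z_e=Z_{ie}+Z_{ke}$. Equations (12) and (17) give

$$
\Pi_i=\mathsf P_e+Y_e^{-1}\Delta\mathsf J_e+Z_{ie}(\mathsf J_e+Y_e\Delta\mathsf P_e),\qquad
\Pi_k=\mathsf P_e-Z_{ke}\mathsf J_e.
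$$

Using (15), (18) and $\varepsilon\le\theta\le1$, we get, with errors measured in $\|\cdot\|_y$,

$$
\nabla\Pi=(Z+\sigma Y^{-1})\mathsf J+O(\sqrt\varepsilon),\qquad
\hat\Pi=\mathsf P+O\big(\sqrt{\varepsilon/\theta}+\|\mathsf J\|_y\big).\tag{20}
$$

Let $\Sigma$ be a symmetric $3\times3$ permutation matrix. Pair the balance condition at each load with $\Sigma\Pi_i$ and sum over the loads. Since $\Pi$ is grounded, this gives

$$
\langle\Sigma\nabla\Pi,\mathsf J\rangle+\langle\Sigma\hat\Pi,Y\Delta\mathsf P\rangle=0.
$$

Put $E=\varepsilon+\sqrt\varepsilon\,\|\mathsf J\|_y$. Substitute (20), using (18) to bound the error from $\hat\Pi-\mathsf P$. Then use $Y\Delta\mathsf P=\sigma Y\mathsf P+O(\varepsilon\sqrt\theta)$, which follows from (15). The result is

$$
\langle\Sigma Z\mathsf J,\mathsf J\rangle+\bar\sigma\langle\Sigma Y^{-1}\mathsf J,\mathsf J\rangle+\sigma\langle\Sigma\mathsf P,Y\mathsf P\rangle=O(E).\tag{21}
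$$

*All flows are small.* On each line, $Z\mathsf J=(\zeta^\top I,\ -\zeta\eta+2\zeta_1I)$. For $\Sigma=\mathrm{Id}$, the first term in (21) is $O(E)$ by (19). Therefore

$$
|\sigma|\,\big|\langle\mathsf P,Y\mathsf P\rangle-\langle\mathsf J,Y^{-1}\mathsf J\rangle\big|\lesssim E.\tag{22}
$$

Next let $\Sigma$ exchange the first two coordinates. The first term in (21) is then $-\langle\zeta_1\eta,\eta\rangle+O(E)$. We claim that the other two terms have real part $O(E)$.

- In case (a), $\|\mathsf J\|_y\lesssim1$ and (16) give $|\sigma|\|\mathsf J\|_y^2\lesssim E$. Then (22) gives $|\sigma|\|\mathsf P\|_y^2\lesssim E$.
- In case (b), $Y=\theta\,\mathrm{Id}$, so both inner products are real and of modulus at most one. Also $\operatorname{Re}\sigma\lesssim\varepsilon$ by (15) and (16).

Hence $\beta\|\eta\|_y^2\lesssim E$. With (19), this gives $\|\mathsf J\|_y^2\lesssim\varepsilon+\sqrt\varepsilon\|\mathsf J\|_y$. We conclude that $\|\mathsf J\|_y\lesssim\sqrt\varepsilon$ and $E\lesssim\varepsilon$.

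*Application of the spectral gap.* We now have $\langle\mathsf J,Y^{-1}\mathsf J\rangle\lesssim\delta_0$. For small $\delta_0$, therefore,

$$
\langle\mathsf P,Y\mathsf P\rangle-\langle\mathsf J,Y^{-1}\mathsf J\rangle\ge1/2.
$$

Thus (22) yields $|\sigma|\lesssim\varepsilon\le\theta$. By (20), $\|\nabla\Pi\|_y^2\lesssim\varepsilon$ and, for small $\delta_0$, $\|\hat\Pi\|_y^2\gtrsim1/\theta$. Applying (1) to the real and imaginary parts of each coordinate of $\Pi$ gives

$$
\frac\gamma\theta\lesssim\gamma\|\hat\Pi\|_y^2\le\gamma\sum_id_i|\Pi_i|^2\le\|\nabla\Pi\|_y^2\lesssim\varepsilon.
$$

This proves (14).

By Lemma A.1, at zero demand $\|A^n\|\le\sqrt3/4<1/2$ for some $n\lesssim\theta/\gamma$. By Lemma IV.3, the inequality $\|A^n\|<1/2$ persists at light load. The threshold can be chosen uniformly, because $\theta$ ranges over a compact interval and there are finitely many orientations. ∎

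**Corollary V.2** ***(Optimal trade-off).*** *Under Assumption 1 and at light load, let $1\le\kappa\le1/\gamma$, and fix an orientation of depth at most $H$. The least halving time over all penalty matrices of condition number at most $\kappa$ is $\Theta(1/(\gamma\sqrt\kappa))$, with constants depending only on $\beta$ and $H$. Moreover, $\rho_e=c|y_e|$ is within a factor $6K/\beta^2$ of the best combination of scalar penalties and acyclic orientation.*

*Proof.* The lower bounds come from Theorem IV.4. Let $\kappa_0$ be the condition number of $M_e^1$, which is an absolute constant. Since $\theta M_e^1\preceq M_e^\theta\preceq\theta^{-1}M_e^1$, the condition number of $M_e^\theta$ is at most $\kappa_0/\theta^2$. If $\kappa\le\kappa_0$, use Theorem V.1(a). Otherwise use Theorem V.1(b) with $\theta=\sqrt{\kappa_0/\kappa}$. ∎

On planar networks, the coloring procedure of [1] gives $H\le5$, so the constants depend only on $\beta$.

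**Remark V.3** ***(Reciprocal weights).*** Line losses damp the power flows $I$ directly, but they damp the voltage multipliers $\eta$ only through their coupling to $I$. The reciprocal weights in (13) make $Y_e$ a multiple of the identity, which is what the exchange of coordinates in (21) needs. This step is analogous to the equal-wave-speed argument for a Timoshenko beam with one damped component [14]. □

## VI. Examples

*A uniform feeder.* Consider a path of $N$ identical lines, with a generator at one end and $N$ loads. A Perron vector is $\phi_i=\sin(\pi i/2N)$, so

$$
\gamma=1-\cos\frac{\pi}{2N}\in\Big[\frac1{N^2},\frac{\pi^2}{8N^2}\Big].
$$

Under the hypotheses of Theorem IV.2, all scalar penalties and orientations have $n_{1/2}\ge V_{\min}^3N^2/15$. At light load, with the bipartite orientation and fixed $\beta$, the penalties $\rho_e=c|y_e|$ give $n_{1/2}=O(N^2)$. The penalties (13) with $\theta=\sqrt\gamma$ give $n_{1/2}=O(N)$.

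*Uniform penalties can be arbitrarily worse.* Take generators $1,2$ and a load $3$, with $z_{12}=1$ and $z_{23}=1/\Gamma$ for some $\Gamma>0$. Let the demand be zero, $c=1$, and all $t_{ie}=1/2$. Then $\gamma=\beta=1$, so admittance-proportional penalties have a halving time bounded independently of $\Gamma$.

Now let $\rho_e=\rho$ on both lines, and put $v=(0,1)$. The following two families satisfy (12), with all unlisted line coordinates zero.

- On $e=\{1,2\}$, take $I_{1e}=\psi_{2e}=v$ and $I_{2e}=\psi_{1e}=-v$. Then $\|m\|^2=1/\rho$ and $\|u\|^2\ge4\rho$.
- On $e=\{2,3\}$, take $\psi_{2e}=\psi_{3e}=v$ and $I_{2e}=-v$. Then $\|m\|^2=4\rho$ and $\|u\|^2\ge\Gamma^2/(4\rho)$.

By Lemma IV.1, every uniform penalty has

$$
n_{1/2}\ge\max\{\rho,\ \Gamma/(8\rho)\}\ge\sqrt{\Gamma/8}.
$$

## VII. Conclusions

For the networks considered here, the grounded spectral gap $\gamma$ limits the local speed of the scheduled-asynchronous algorithm under every selection of line penalties and every acyclic orientation. At light load, with bounded reactance-to-resistance ratios and orientation depth, admittance-proportional penalties reach the limit of order $1/\gamma$. Two weights per line reduce the count to order $1/\sqrt\gamma$.

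The lower bounds concern fixed penalties and the time needed to halve the worst local error. They do not bound the asymptotic spectral radius or cover penalties that change during the run. The upper bounds are proved only below an unquantified load threshold. Extending them to heavy loads and binding operating limits remains open.

## References

[1] C.-Y. Chang, J. Cortés, and S. Martínez, "Scheduled-asynchronous distributed algorithm for optimal power flow," arXiv:1710.02852, 2017.

[2] E. Wei and A. Ozdaglar, "Distributed alternating direction method of multipliers," *IEEE Conf. on Decision and Control*, 2012.

[3] S. Mhanna, G. Verbič, and A. C. Chapman, "A component-based dual decomposition method for the OPF problem," arXiv:1704.03647, 2017.

[4] S. Mhanna et al., "Accelerated methods for the SOCP-relaxed component-based distributed optimal power flow," arXiv:1808.03468, 2018.

[5] S. Zeng et al., "A reinforcement learning approach to parameter selection for distributed optimal power flow," arXiv:2110.11991, 2021.

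[6] Q. Peng and S. H. Low, "Distributed optimal power flow algorithm for balanced radial distribution networks," arXiv:1404.0700, 2014.

[7] A. Teixeira, E. Ghadimi, I. Shames, H. Sandberg, and M. Johansson, "Optimal scaling of the ADMM algorithm for distributed quadratic programming," arXiv:1303.6680, 2013.

[8] M. Ma and G. B. Giannakis, "Preconditioning ADMM for fast decentralized optimization," *IEEE ICASSP*, 2020.

[9] G. França and J. Bento, "How is distributed ADMM affected by network topology?" arXiv:1710.00889, 2017.

[10] J. Liang, J. Fadili, and G. Peyré, "Local convergence properties of Douglas–Rachford and alternating direction method of multipliers," *J. Optim. Theory Appl.*, vol. 172, 2017.

[11] A. V. Fiacco, "Sensitivity analysis for nonlinear programming using penalty methods," *Math. Program.*, vol. 10, 1976.

[12] R. A. Jabr, "Radial distribution load flow using conic programming," *IEEE Trans. Power Syst.*, vol. 21, 2006.

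[13] M. Farivar and S. H. Low, "Branch flow model: relaxations and convexification (parts I, II)," *IEEE Trans. Power Syst.*, vol. 28, 2013.

[14] A. Soufyane, "Stabilisation de la poutre de Timoshenko," *C. R. Acad. Sci. Paris, Sér. I*, vol. 328, 1999.

[15] D. Wei, "Diffusion and mixing in fluid flow via the resolvent estimate," *Sci. China Math.*, vol. 64, 2021.

## Appendix

### A. Proof of Lemma III.1

*Uniqueness.* By (5), the Hessian of the Lagrangian of the merged problem is $2\sum_e\alpha_ew_iw_k|f_{ie}|^2$ on tangent vectors. It vanishes only if every $\vartheta$ is zero and $\nu$ is constant, hence zero. The optimizer is thus a strict local minimizer, and it is unique by convexity. Its multipliers are unique by linear independence.

*Fixed points.* The constraints of each bus have independent gradients. Indeed, each determinant depends on its own free copy of $w_k$, and by (5), $\delta S_i$ maps $\hat U_i$ onto $\mathbb C$. By (3), the fixed points of $F$ are therefore the KKT points of (2).

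Summing the local KKT conditions gives those of the merged problem. So the balance multipliers are determined, and the two determinant multipliers of each line sum to $\alpha_e$. They define a split.

Conversely, fix a split. Let $\mathcal V_i$ be the space of variations of $x_i$ with a common $\delta w_i$, equal to zero at generators. The map $(x_i)_i\mapsto(x_{ie}-x_{ke})_e$ sends $\prod_i\mathcal V_i$ onto $\prod_e\mathbb R^4$, because $w_k$ and $W_{ik}$ are free at $i$ and $w_i$ is free at $k$.

The derivative of the sum of the local Lagrangians, without the coupling terms, vanishes on the kernel of this map. Hence exactly one $p$ makes the point stationary. Changing the split on $e$ moves $p_e$ along $\nabla\det x_e$. Near $u(t)$ with all $t_{ie}>0$, the set $\mathcal Z$ thus coincides with $u(t)+\mathcal K$, where

$$
\mathcal K=\{(0,p):p_e\perp T_e\text{ for all }e\}.
$$

*The derivative.* At such a point, each local minimization satisfies the hypotheses of Section II-C. So $F$ is $C^1$ nearby. Let $F'$ be its derivative at $u(t)$.

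The linearized KKT equations say that the new primal variations lie in $U_i$. They also say that the variations (3), with $q_{ie}$ projected orthogonally onto $T_e$, lie in $\mathcal R_i$. Let $\operatorname{pr}$ project each primal variation $M_e$-orthogonally onto $T_e$, and each dual variation orthogonally onto $T_e$. These equations give $\operatorname{pr}F'=A\operatorname{pr}$.

By duality of norms,

$$
\min_{p'\perp T_e}\|p+p'\|_{M_e^{-1}}=\max_{0\ne x\in T_e}\frac{p^\top x}{\|x\|_{M_e}},
$$

and the right side is the dual norm for the compression of $M_e$. Hence $\operatorname{dist}(v,\mathcal K)\ge\|\operatorname{pr}v\|$, with equality when the primal part of $v$ is tangent. In particular, equality holds on the range of $F'$.

Let $u_0$ be the point of $\mathcal Z$ nearest to $u$. As $u\to u(t)$, continuity of the derivative gives

$$
F^n(u)-u_0=(F')^n(u-u_0)+o(\|u-u_0\|).
$$

Consequently,

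$$
\operatorname{dist}(F^n(u),\mathcal Z)=\|A^n\operatorname{pr}(u-u_0)\|+o(\operatorname{dist}(u,\mathcal Z)).
$$

The limit superior is therefore at most $\|A^n\|$. It equals $\|A^n\|$ along a direction in $\prod_e(T_e\times T_e)$ at which $A^n$ attains its norm. ∎

### B. Auxiliary Result for the Proof of Theorem V.1

The next lemma is a discrete version of the time-window argument used for semigroups in [15].

**Lemma A.1.** *Let $\|A\|\le1$ in a finite-dimensional complex Hilbert space. Suppose that, for some $\delta>0$, $\|Au-\omega u\|\ge\delta\|u\|$ for all $u$ and all $|\omega|=1$. Then $\|A^{2n}\|\le\sqrt3/(\delta n)$ for every $n\ge1$.*

*Proof.* Let $\chi_l=\max\{0,n-|l-n|\}$ for $l\in\mathbb Z$. Put $v_l=\chi_lA^lu$ for $0\le l\le2n$, and $v_l=0$ otherwise. For $0\le l<2n$,

$$
v_{l+1}-Av_l=(\chi_{l+1}-\chi_l)A^{l+1}u,
$$

and this difference vanishes for all other $l$. Apply the hypothesis to the Fourier series of $(v_l)$. Parseval's identity gives

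$$
\delta^2\sum_l\|v_l\|^2\le\sum_l\|v_{l+1}-Av_l\|^2\le2n\|u\|^2.
$$

Since $\|A\|\le1$ and $\sum_l\chi_l^2\ge2n^3/3$, the left side is at least $\frac23\delta^2n^3\|A^{2n}u\|^2$. ∎
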